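\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\strain}{\bm{\varepsilon}}
\newcommand{\stress}{\bm{\sigma}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\Emin}{\mathbf{E}^{-}}
\newcommand{\Emax}{\mathbf{E}^{+}}
\newcommand{\fHS}{f^{\mathrm{HS}}}
\newcommand{\fc}{f_{\mathrm{c}}^{\mathrm{HS}}}
\newcommand{\Sad}{\Sigma_{\mathrm{ad}}}
\newcommand{\dx}{\,\mathrm{d}\bm{x}}
\DeclareMathOperator{\Tr}{Tr}
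\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[Tightness of Hashin--Shtrikman free material optimization]{An elementary proof of tightness for single-loadcase Hashin--Shtrikman free material optimization in plane stress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider compliance minimization in two-dimensional plane stress, with one loadcase and two well-ordered, positive definite isotropic phases. Tyburec, Stingl and Ma showed that free material optimization under the Hashin--Shtrikman upper bound has the same optimal value as the primal and dual Allaire--Kohn relaxations, and that orthotropic sequential laminates of rank at most two attain this value. Their proof rests on the relaxation theory of homogenization. We prove the full theorem directly from the explicit formula for the bound. One inequality between $3\times3$ matrices places the bound between a family of laminates and a family of isotropic tensors, and the two families touch at every strain. This contact gives all the equalities at each fixed density. An optimal density exists because the complementary energy of each isotropic tensor is a convex term plus a multiple of the stress determinant. The proof uses no $H$-convergence, no $G$-closure theory, no Hashin--Shtrikman variational principle and no minimax theorem.
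\end{abstract}

\maketitle

\section{Introduction}

Free material optimization (FMO) seeks the stiffest body when the elasticity tensor may be chosen at every point. An optimal tensor field need not correspond to any mixture of the materials at hand, so it is natural to constrain it by energy bounds that all mixtures obey.

Tyburec, Stingl and Ma \cite{TSM} do this with the Hashin--Shtrikman (HS) upper bound for two well-ordered isotropic phases in plane stress. Their main theorem \cite[Theorem~3.10]{TSM} says that, for a single loadcase, the constrained problem has the Allaire--Kohn relaxed value and has a solution made of laminates. The present paper gives a short, self-contained proof of that theorem.

Sections~\ref{sec:intro_fmo}--\ref{sec:intro_hom} review the earlier work on which we build, and Section~\ref{sec:intro_aims} describes what is simplified.

\subsection{Free Material Optimization}\label{sec:intro_fmo}

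In the early models of Ringertz \cite{Ringertz} and Bends{\o}e et al.\ \cite{Bendsoe}, the cost of a tensor is measured by an invariant such as its trace. The admissible set is then convex, and weak compactness yields optimal designs. The HS-constrained model of \cite{TSM} couples the tensor to a local volume fraction, and its admissible set is not jointly convex in these two variables. Existence of an optimal design therefore needs a further argument.

\subsection{Energy-Based Bounds}\label{sec:intro_bounds}

The bounds originate with Hashin and Shtrikman \cite{HS}. Francfort and Murat \cite{FM} derived the formula for sequential laminates in elasticity, and Avellaneda \cite{Avellaneda} showed that such laminates attain the optimal energy bounds for well-ordered phases. Explicit planar bounds are due to Gibiansky and Cherkaev \cite{GC}, in the setting of plates, and to Allaire and Kohn \cite{AKexplicit}, who treat both the HS variational principle and the translation method. The link between these two methods was analyzed by Milton \cite{Milton}; see also \cite{AKwo}.

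Both families of tensors used below come from this literature. Our isotropic tensors are the translation bounds associated with the stress determinant, and the matrix inequality in Lemma~\ref{lem:contact} is a planar instance of Milton's link. We verify directly every property of them that we need.

\subsection{Homogenization-Based Optimization}\label{sec:intro_hom}

Kohn and Strang \cite{KS} used polyconvexity to show that relaxed design functionals are lower semicontinuous. Their idea underlies Section~\ref{sec:lsc}. Allaire and Kohn \cite{AKdesign} developed the stress-based relaxation for perforated bodies in plane stress. Lipton \cite{Lipton} proved a saddle-point theorem that exchanges the optimization over composites with that over displacements, which is close in content to Proposition~\ref{prop:fixed}. More recently, Andreakis, Iurlano and Rindler \cite{AIR} combined families of quadratic forms with compensated compactness to bound the compliance from below in the vanishing-mass limit.

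The general relaxation theory is presented by Allaire \cite{Allaire}, and the proof in \cite{TSM} is assembled from it. That proof invokes the laminate recovery results of \cite{AKexplicit,AKdesign} and five results of \cite{Allaire}: the local character of the $G$-closure (Theorem~2.1.2), the optimal complementary-energy bound (Proposition~2.3.25), existence for the homogenized problem (Theorem~4.1.7), its stress formulation (Theorem~4.1.9), and the replacement of composites by laminates (Theorem~4.1.12). These depend in turn on $H$-compactness and on the HS variational principle. We know of no earlier proof of the theorem that avoids this theory.

\subsection{Aims and Contributions}\label{sec:intro_aims}

We prove the theorem of \cite{TSM}, in its planar, single-loadcase, well-ordered setting, without any of the results just listed. The proof has three steps.
\begin{enumerate}
\item The HS bound is both a maximum of laminate energies and a minimum of isotropic energies. At each strain, the two extremal tensors produce the same stress (Lemma~\ref{lem:contact}).
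\item At a fixed density, one displacement is therefore in equilibrium for a laminate design and for an isotropic design. This identifies the FMO, primal and dual values at once, with no need to compute the complementary-energy bound (Proposition~\ref{prop:fixed}).
\item The isotropic designs show that the common value is weakly-$\star$ lower semicontinuous in the density, so an optimal density exists (Proposition~\ref{prop:lsc}).
\end{enumerate}
The theorem and the individual ingredients are known. Our contribution is this direct route. It relies only on textbook analysis: the inequalities of Korn and Poincar\'e, Rellich's theorem, weak compactness and the direct method for convex functionals.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:methods} contains the proof, and Section~\ref{sec:conclusions} discusses its scope. For completeness, two short appendices derive the lamination formula and the weak continuity of the determinant.

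\section{Notation}\label{sec:notation}

Strains and stresses belong to the space $\mathbb S^{2\times2}$ of symmetric matrices, with the Frobenius product $\langle\cdot,\cdot\rangle$. Elasticity tensors are self-adjoint maps of this space, ordered by their quadratic forms ($\preceq$). Given an orthonormal frame $(\bm e_1,\bm e_2)$, we use the coordinates
\begin{equation}\label{eq:coords}
\strain\leftrightarrow(\varepsilon_{11}+\varepsilon_{22},\ \varepsilon_{11}-\varepsilon_{22},\ 2\varepsilon_{12}),
\qquad
\stress\leftrightarrow\bigl(\tfrac12(\sigma_{11}+\sigma_{22}),\ \tfrac12(\sigma_{11}-\sigma_{22}),\ \sigma_{12}\bigr).
\end{equation}
Then $\langle\stress,\strain\rangle$ is the dot product of $\mathbb R^3$, and elasticity tensors are symmetric $3\times3$ matrices, with the usual matrix order and inverse. The isotropic tensor with bulk modulus $\kappa$ and shear modulus $\mu$ is $\Diag(\kappa,\mu,\mu)$ in every frame. A tensor is orthotropic in the frame if its $(1,3)$ and $(2,3)$ entries vanish. The quadratic form $\Det(\stress)$ has the matrix $\Diag(1,-1,-1)$.

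The two phases are $\bE^\pm=\Diag(\kappa^\pm,\mu^\pm,\mu^\pm)$, where $0<\kappa^-<\kappa^+$ and $0<\mu^-<\mu^+$. We write
\[
\Delta\kappa:=\kappa^+-\kappa^-,\qquad \Delta\mu:=\mu^+-\mu^-,\qquad \Delta\bE:=\Emax-\Emin,\qquad M:=\kappa^++\mu^+ .
\]
The volume fraction (density) of $\Emax$ is $\rho\in[0,1]$. The numbers
\[
d_1:=M-\rho(\Delta\kappa+\Delta\mu),\quad d_2:=M-\rho\Delta\kappa,\quad d_3:=M-\rho\Delta\mu,\quad
\alpha:=\frac{d_2}{\Delta\kappa},\quad \beta:=\frac{d_3}{\Delta\mu}
\]
are positive and satisfy
\begin{equation}\label{eq:ab}
\alpha\beta-\rho^2=\frac{Md_1}{\Delta\kappa\,\Delta\mu}>0 .
\end{equation}

\section{Methods}\label{sec:methods}

We first recall the three optimization problems (Section~\ref{sec:formulation}). We then carry out the pointwise, fixed-density and semicontinuity steps (Sections~\ref{sec:pointwise}--\ref{sec:lsc}) and combine them (Section~\ref{sec:main}).

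\subsection{Continuum Formulation}\label{sec:formulation}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\mathcal U_0$ consist of the fields in $H^1(\Omega;\mathbb R^2)$ that vanish on a boundary part $\Gamma_{\mathrm D}$ of positive length, so that Korn's inequality holds on $\mathcal U_0$. The load is any bounded linear functional $\ell$ on $\mathcal U_0$; this includes the boundary tractions of \cite{TSM}. With $\strain(\bm v):=\frac12(\nabla\bm v+\nabla\bm v^{\mathsf T})$, the statically admissible stresses are
\[
\Sad:=\Bigl\{\stress\in L^2(\Omega;\mathbb S^{2\times2}):\ \int_\Omega\langle\stress,\strain(\bm v)\rangle\dx=\ell(\bm v)\ \ \forall\bm v\in\mathcal U_0\Bigr\}.
\]
The compliance of a measurable field $\bE$ with $\Emin\preceq\bE\preceq\Emax$ is
\begin{equation}\label{eq:compliance}
c(\bE):=\max_{\bm v\in\mathcal U_0}\Bigl\{2\ell(\bm v)-\int_\Omega\langle\bE\strain(\bm v),\strain(\bm v)\rangle\dx\Bigr\}.
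\end{equation}
A field $\bm u\in\mathcal U_0$ is the maximizer if and only if $\bE\strain(\bm u)\in\Sad$. In that case $c(\bE)=\ell(\bm u)=\int_\Omega\langle\bE\strain(\bm u),\strain(\bm u)\rangle\dx$.

For a strain $\strain$, put $t:=|\Tr(\strain)|$ and $s:=\sqrt{(\varepsilon_{11}-\varepsilon_{22})^2+4\varepsilon_{12}^2}$. The HS upper bound is
\begin{equation}\label{eq:fHS}
\fHS(\strain;\rho):=\bigl\langle[(1-\rho)\Emin+\rho\Emax]\strain,\strain\bigr\rangle-q,
\end{equation}
where
\begin{equation}\label{eq:q}
q:=(1-\rho)\begin{cases}
\rho(\Delta\kappa\,t-\Delta\mu\,s)^2/d_1&\text{if }\rho t\le\alpha s\text{ and }\rho s\le\beta t,\\
\rho\,\Delta\kappa^2t^2/d_2-\Delta\mu\,s^2&\text{if }\rho t>\alpha s,\\
\rho\,\Delta\mu^2s^2/d_3-\Delta\kappa\,t^2&\text{if }\rho s>\beta t.
\end{cases}
\end{equation}
The three branches are disjoint by \eqref{eq:ab}. As in \cite{TSM}, we take this formula as the definition and set
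\begin{align*}
\fc(\stress;\rho)&:=\sup_{\strain\in\mathbb S^{2\times2}}\{2\langle\stress,\strain\rangle-\fHS(\strain;\rho)\},\\
\mathcal A^{(2)}(\rho)&:=\{\bE:\ \Emin\preceq\bE,\ \ \langle\bE\strain,\strain\rangle\le\fHS(\strain;\rho)\ \ \forall\strain\in\mathbb S^{2\times2}\}.
\end{align*}
Lemma~\ref{lem:contact} will show that $\bE\preceq\Emax$ on $\mathcal A^{(2)}(\rho)$.

For a volume budget $\overline V\in[0,1]$, let $\mathcal V_{\overline V}$ be the set of $\rho\in L^\infty(\Omega;[0,1])$ with $\int_\Omega\rho\dx\le\overline V|\Omega|$. Define
\begin{equation}\label{eq:J}
\mathcal J(\rho):=\sup_{\bm v\in\mathcal U_0}\Bigl\{2\ell(\bm v)-\int_\Omega\fHS(\strain(\bm v);\rho)\dx\Bigr\}.
\end{equation}
The FMO value and the primal and dual Allaire--Kohn values are
\begin{align*}
c^{\mathrm{cont}}_{\mathrm{HS\text{-}FMO}}&:=\inf\bigl\{c(\bE):\ \rho\in\mathcal V_{\overline V},\ \bE\text{ measurable},\ \bE\in\mathcal A^{(2)}(\rho)\text{ a.e.}\bigr\},\\
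c^{\mathrm{cont}}_{\mathrm{AK,pr}}&:=\inf_{\rho\in\mathcal V_{\overline V}}\mathcal J(\rho),
\qquad
c^{\mathrm{cont}}_{\mathrm{AK,du}}:=\inf_{\rho\in\mathcal V_{\overline V}}\ \inf_{\stress\in\Sad}\int_\Omega\fc(\stress;\rho)\dx .
\end{align*}

\subsection{Laminates and Isotropic Majorants}\label{sec:pointwise}

Fix $\rho\in[0,1]$. For a frame and a weight $m\in[0,1]$, let
\begin{equation}\label{eq:N}
\bG_m:=\frac1M\begin{pmatrix}1&-m&0\\-m&1&0\\0&0&M/\mu^+\end{pmatrix},
\quad
\bN:=M\bigl(\Delta\bE^{-1}-\rho\bG_m\bigr)=\begin{pmatrix}\alpha&\rho m&0\\ \rho m&\beta&0\\0&0&\beta-\rho\kappa^+/\mu^+\end{pmatrix}.
\end{equation}
For $|m|\le1$ we have
\begin{equation}\label{eq:Gbound}
(\Emax)^{-1}-\bG_m=\frac1M\begin{pmatrix}\mu^+/\kappa^+&m&0\\m&\kappa^+/\mu^+&0\\0&0&0\end{pmatrix}\succeq0 .
\end{equation}
Since $(\Emax)^{-1}\prec\Delta\bE^{-1}$, it follows that $\bN\succ0$ and $\bN\succeq(1-\rho)M\Delta\bE^{-1}$. The first family of tensors is
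\begin{equation}\label{eq:L}
\bL:=\Emax-(1-\rho)M\,\bN^{-1}.
\end{equation}
This is the Francfort--Murat formula for the sequential laminate of rank at most two with volume fraction $\rho$, layer normals $\bm e_1,\bm e_2$ and weights $(1-m)/2$, $(1+m)/2$ (Appendix~\ref{app:laminates}). Its block form shows that $\bL$ is orthotropic. We denote by $\mathcal L(\rho)$ the set of these tensors, over all frames and all $m$.

The second family is isotropic. For $\lambda\in(0,\infty)$, let
\begin{equation}\label{eq:T}
\bD:=\Diag(\alpha+\rho\lambda,\ \beta+\rho/\lambda,\ \beta+\rho/\lambda),
\qquad
\bT_{\rho,\lambda}:=\Emax-(1-\rho)M\,\bD^{-1}.
\end{equation}
For $\lambda\in\{0,\infty\}$, define $\bD^{-1}$ and $\bT_{\rho,\lambda}$ as limits at fixed $\rho$. Thus $\bT_{\rho,\lambda}$ is continuous in $\lambda\in[0,\infty]$ and Borel in $(\rho,\lambda)$.

\begin{lmm}[Two-sided representation of the HS bound]\label{lem:contact}
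Let $\rho\in[0,1]$.
\begin{enumerate}
\item For all $\bL\in\mathcal L(\rho)$ and $\lambda\in[0,\infty]$, we have $\Emin\preceq\bL\preceq\bT_{\rho,\lambda}\preceq\Emax$.
\item For each $\strain$ there are $\bL\in\mathcal L(\rho)$ and $\lambda\in[0,\infty]$, given by Borel functions of $(\strain,\rho)$, such that
\[
\bL\strain=\bT_{\rho,\lambda}\strain\qquad\text{and}\qquad\langle\bL\strain,\strain\rangle=\fHS(\strain;\rho).
\]
\end{enumerate}
Consequently, $\mathcal L(\rho)\subset\mathcal A^{(2)}(\rho)$ and
\begin{equation}\label{eq:maxmin}
\max_{\bL\in\mathcal L(\rho)}\langle\bL\strain,\strain\rangle=\fHS(\strain;\rho)=\min_{\lambda\in[0,\infty]}\langle\bT_{\rho,\lambda}\strain,\strain\rangle .
\end{equation}
\end{lmm}

\begin{proof}
For part~1, the inequality $\bN\succeq(1-\rho)M\Delta\bE^{-1}$ gives $\Emin\preceq\bL$, and $\bD^{-1}\succeq0$ gives $\bT_{\rho,\lambda}\preceq\Emax$. For $0<\lambda<\infty$,
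\begin{equation}\label{eq:key}
\bD-\bN=\rho\begin{pmatrix}\lambda&-m&0\\-m&1/\lambda&0\\0&0&1/\lambda+\kappa^+/\mu^+\end{pmatrix}\succeq0 .
\end{equation}
Hence $\bD^{-1}\preceq\bN^{-1}$ and $\bL\preceq\bT_{\rho,\lambda}$. The endpoint values of $\lambda$ follow by continuity.

For part~2, take a frame of eigenvectors of $\strain$ with $|\varepsilon_{11}|\ge|\varepsilon_{22}|$. The coordinates of $\strain$ are then $\pm(t,s,0)$, and by linearity we may assume the plus sign. According to the branch in \eqref{eq:q}, choose $m$ and $w=(w_1,w_2,0)$ as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\text{branch}&m&(w_1,w_2)\\\hline
\rho t\le\alpha s,\ \ \rho s\le\beta t&1&(\beta t-\rho s,\ \alpha s-\rho t)/(\alpha\beta-\rho^2)\\
\rho t>\alpha s&\alpha s/(\rho t)&(t/\alpha,\ 0)\\
\rho s>\beta t&\beta t/(\rho s)&(0,\ s/\beta)
\end{array}
\]
In every row, $m\in[0,1]$, $w_1,w_2\ge0$, and
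\begin{equation}\label{eq:Nw}
\alpha w_1+\rho m w_2=t,\qquad \rho m w_1+\beta w_2=s,
\qquad\text{that is,}\qquad \bN^{-1}\strain=w .
\end{equation}

Set $\lambda:=w_2/w_1\in[0,\infty]$, with $\lambda:=1$ if $w=0$, in which case $\strain=0$. We claim that also $\bD^{-1}\strain=w$. If $w_1,w_2>0$, then $m=1$, and \eqref{eq:Nw} reads $(\alpha+\rho\lambda)w_1=t$, $(\beta+\rho/\lambda)w_2=s$. If $w_1>0=w_2$, then $\lambda=0$, and the first component of $\bD^{-1}\strain$ is $t/\alpha=w_1$. The second vanishes: for $\rho>0$ the corresponding entry of $\bD^{-1}$ is zero, and for $\rho=0$ we have $s=0$ by \eqref{eq:Nw}. The case $w_2>0=w_1$ is symmetric. This proves the claim, and so $\bL\strain=\bT_{\rho,\lambda}\strain$.

To compare the energies, note that \eqref{eq:fHS} and \eqref{eq:L} give
\begin{align*}
\langle\Emax\strain,\strain\rangle-\fHS(\strain;\rho)&=(1-\rho)(\Delta\kappa\,t^2+\Delta\mu\,s^2)+q,\\
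\langle\Emax\strain,\strain\rangle-\langle\bL\strain,\strain\rangle&=(1-\rho)M(tw_1+sw_2).
\end{align*}
The right-hand sides agree. In the first branch this follows from \eqref{eq:ab}:
\[
\Delta\kappa\,t^2+\Delta\mu\,s^2+\frac{\rho(\Delta\kappa\,t-\Delta\mu\,s)^2}{d_1}
=\frac{\Delta\kappa\,\Delta\mu}{d_1}\bigl(\beta t^2-2\rho ts+\alpha s^2\bigr)=M(tw_1+sw_2).
\]
In the other two it follows from $\Delta\kappa+\rho\Delta\kappa^2/d_2=M/\alpha$ and $\Delta\mu+\rho\Delta\mu^2/d_3=M/\beta$. The eigenvectors of a symmetric $2\times2$ matrix can be chosen as Borel functions of it, and all other choices above are explicit. This proves part~2. Parts~1 and~2 together give \eqref{eq:maxmin} and the inclusion.
\end{proof}

By \eqref{eq:maxmin}, the function $\fHS(\cdot\,;\rho)$ is convex and lies between the quadratic forms of $\Emin$ and $\Emax$. The function $\fc$ is Borel, because its defining supremum can be restricted to a countable dense set of strains.

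\subsection{Equivalence at Fixed Density}\label{sec:fixed}

The contact in Lemma~\ref{lem:contact} turns the nonlinear problem \eqref{eq:J} into two linear problems with the same solution.

\begin{prpstn}[Equality of the three values at fixed density]\label{prop:fixed}
For every $\rho\in L^\infty(\Omega;[0,1])$ there are measurable fields $\bL$ and $\lambda$, with $\bL\in\mathcal L(\rho)$ and $\lambda\in[0,\infty]$ a.e., such that
\begin{equation}\label{eq:fixed}
\mathcal J(\rho)=c(\bT_{\rho,\lambda})=c(\bL)=\min_{\bE\in\mathcal A^{(2)}(\rho)\text{ a.e.}}c(\bE)=\min_{\stress\in\Sad}\int_\Omega\fc(\stress;\rho)\dx .
\end{equation}
\end{prpstn}

\begin{proof}
The functional $\bm v\mapsto\int_\Omega\fHS(\strain(\bm v);\rho)\dx-2\ell(\bm v)$ is convex and bounded on bounded sets, hence continuous. It is coercive by Korn's inequality. The supremum in \eqref{eq:J} is therefore attained at some $\bm u\in\mathcal U_0$. Let $\bL$ and $\lambda$ be given pointwise by Lemma~\ref{lem:contact}(2) for the strain $\strain(\bm u)$, and put
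\[
\stress:=\bL\strain(\bm u)=\bT_{\rho,\lambda}\strain(\bm u).
\]
By \eqref{eq:maxmin}, every $\bm v\in\mathcal U_0$ satisfies
\[
2\ell(\bm v)-\int_\Omega\langle\bT_{\rho,\lambda}\strain(\bm v),\strain(\bm v)\rangle\dx
\le2\ell(\bm v)-\int_\Omega\fHS(\strain(\bm v);\rho)\dx\le\mathcal J(\rho),
\]
with equality throughout for $\bm v=\bm u$. So $\bm u$ is the maximizer in \eqref{eq:compliance} for $\bT_{\rho,\lambda}$, which means that $\stress\in\Sad$. Then $\bm u$ is the maximizer for $\bL$ as well, and
\begin{equation}\label{eq:energy}
\mathcal J(\rho)=c(\bT_{\rho,\lambda})=\ell(\bm u)=c(\bL)=\int_\Omega\langle\bL^{-1}\stress,\stress\rangle\dx .
\end{equation}
If $\bE\in\mathcal A^{(2)}(\rho)$ a.e., comparing \eqref{eq:compliance} with \eqref{eq:J} gives $c(\bE)\ge\mathcal J(\rho)$. Since $\bL$ is such a field, it attains the first minimum in \eqref{eq:fixed}. Finally, for any $\stress'\in\Sad$, the definition of $\fc$ gives
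\[
\int_\Omega\fc(\stress';\rho)\dx\ge\int_\Omega\bigl(2\langle\stress',\strain(\bm u)\rangle-\fHS(\strain(\bm u);\rho)\bigr)\dx=\mathcal J(\rho).
\]
The quadratic form of $\bL$ lies below $\fHS$, so $\fc(\stress;\rho)\le\langle\bL^{-1}\stress,\stress\rangle$. By \eqref{eq:energy}, $\stress$ attains the second minimum.
\end{proof}

\subsection{Lower Semicontinuity in the Density}\label{sec:lsc}

It remains to find an optimal density. The following identity isolates the nonconvex part of the complementary energy.

\begin{lmm}[Translation identity]\label{lem:translation}
Let $0<\lambda<\infty$ and $\tau:=(\lambda-1)/(\mu^++\lambda\kappa^+)$. There are positive definite tensors $\bK_{\rho,\lambda}$, affine in $\rho\in[0,1]$ and continuous in $(\rho,\lambda)$, such that
\begin{equation}\label{eq:translation}
\langle\bT_{\rho,\lambda}^{-1}\stress,\stress\rangle=\langle\bK_{\rho,\lambda}^{-1}\stress,\stress\rangle+\tau\Det(\stress)\qquad\forall\stress\in\mathbb S^{2\times2}.
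\end{equation}
\end{lmm}

\begin{proof}
Let $\kappa$ and $\mu$ be the moduli of $\bT_{\rho,\lambda}$. By \eqref{eq:T},
\[
\kappa=\frac{M\kappa^-+\rho\Delta\kappa(\mu^++\lambda\kappa^+)}{M+\rho\Delta\kappa(\lambda-1)},
\qquad\text{so}\qquad
\frac1\kappa-\tau=\frac{M(1-\tau\kappa^-)}{M\kappa^-+\rho\Delta\kappa(\mu^++\lambda\kappa^+)} .
\]
Exchanging bulk and shear moduli and replacing $\lambda$ by $1/\lambda$ changes $\tau$ into $-\tau$. Hence
\[
\frac1\mu+\tau=\frac{M(1+\tau\mu^-)}{M\mu^-+\rho\Delta\mu(\kappa^++\mu^+/\lambda)} .
\]
Both quantities are positive, since $-1/\mu^+<\tau<1/\kappa^+$, and their reciprocals are affine in $\rho$. Take these reciprocals as the bulk and shear moduli of an isotropic tensor $\bK_{\rho,\lambda}$. Then $\bT_{\rho,\lambda}^{-1}=\bK_{\rho,\lambda}^{-1}+\tau\Diag(1,-1,-1)$, which is \eqref{eq:translation}.
\end{proof}

We combine this identity with a case of the div--curl lemma \cite{Murat}, proved in Appendix~\ref{app:det}. If $\stress_k\rightharpoonup\stress$ in $L^2(\Omega;\mathbb S^{2\times2})$ and $\stress_k,\stress\in\Sad$, then
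\begin{equation}\label{eq:det}
\int_\Omega\psi\Det(\stress_k)\dx\to\int_\Omega\psi\Det(\stress)\dx\qquad\forall\psi\in C_c^\infty(\Omega).
\end{equation}

\begin{prpstn}[Weak-$\star$ lower semicontinuity of the relaxed compliance]\label{prop:lsc}
If $\rho_k\in L^\infty(\Omega;[0,1])$ and $\rho_k\rightharpoonup^\star\rho$, then $\mathcal J(\rho)\le\liminf_{k}\mathcal J(\rho_k)$.
\end{prpstn}

\begin{proof}
We have $0\le\mathcal J\le c(\Emin)$. Passing to a subsequence, assume that $\mathcal J(\rho_k)$ converges to the lower limit $J_\infty$. By \eqref{eq:energy}, there are laminate fields $\bL_k\in\mathcal L(\rho_k)$ and stresses $\stress_k\in\Sad$ with
\[
\mathcal J(\rho_k)=\int_\Omega\langle\bL_k^{-1}\stress_k,\stress_k\rangle\dx .
\]
Since $\bL_k\preceq\Emax$, the stresses are bounded in $L^2$. Along a further subsequence, $\stress_k\rightharpoonup\stress\in\Sad$.

First let $\lambda=e^{\phi}$ with $\phi\in C_c^\infty(\Omega)$. The function $\tau$ of Lemma~\ref{lem:translation} then belongs to $C_c^\infty(\Omega)$, and $\bm\xi:=\bK_{\rho,\lambda}^{-1}\stress$ belongs to $L^2$. Using $\bL_k\preceq\bT_{\rho_k,\lambda}$, then \eqref{eq:translation}, and then completing the square, we obtain
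\[
\mathcal J(\rho_k)\ge\int_\Omega\langle\bT_{\rho_k,\lambda}^{-1}\stress_k,\stress_k\rangle\dx
\ge\int_\Omega\bigl(2\langle\stress_k,\bm\xi\rangle-\langle\bK_{\rho_k,\lambda}\bm\xi,\bm\xi\rangle+\tau\Det(\stress_k)\bigr)\dx .
\]
The first term on the right is linear in $\stress_k$. The second is affine in $\rho_k$, with coefficients in $L^1$. The third converges by \eqref{eq:det}. Passing to the limit and using \eqref{eq:translation} again gives
\begin{equation}\label{eq:limit}
J_\infty\ge\int_\Omega\langle\bT_{\rho,\lambda}^{-1}\stress,\stress\rangle\dx .
\end{equation}

Every measurable $\lambda:\Omega\to[0,\infty]$ is an a.e.\ limit of functions $e^{\phi}$ with $\phi\in C_c^\infty(\Omega)$: truncate $\log\lambda$ and approximate in $L^1$. The tensor $\bT_{\rho,\lambda}^{-1}$ is continuous in $\lambda\in[0,\infty]$ and bounded by $(\Emin)^{-1}$. By dominated convergence, \eqref{eq:limit} holds for every such $\lambda$.

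Now take the field $\lambda$ that Proposition~\ref{prop:fixed} assigns to $\rho$. Completing the square once more and using $\stress\in\Sad$, we find
\[
J_\infty\ge\sup_{\bm v\in\mathcal U_0}\int_\Omega\bigl(2\langle\stress,\strain(\bm v)\rangle-\langle\bT_{\rho,\lambda}\strain(\bm v),\strain(\bm v)\rangle\bigr)\dx=c(\bT_{\rho,\lambda})=\mathcal J(\rho).\qedhere
\]
\end{proof}

\subsection{Single-Loadcase Tightness}\label{sec:main}

The two propositions give the theorem of Tyburec, Stingl and Ma.

\begin{thrm}[Tightness and attainment by laminates {\cite[Theorem~3.10]{TSM}}]\label{th:tight}
In the planar, single-loadcase setting of Section~\ref{sec:formulation}, with isotropic phases $0\prec\Emin\prec\Emax$ and any $\overline V\in[0,1]$,
\[
c^{\mathrm{cont}}_{\mathrm{HS\text{-}FMO}}=c^{\mathrm{cont}}_{\mathrm{AK,pr}}=c^{\mathrm{cont}}_{\mathrm{AK,du}} .
\]
All three infima are attained. The FMO problem has a minimizer $(\rho^\star,\bL^\star)$ such that, for a.e.\ $\bm x\in\Omega$, $\bL^\star(\bm x)$ is the effective tensor of an orthotropic sequential laminate of rank at most two with volume fraction $\rho^\star(\bm x)$.
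\end{thrm}

\begin{proof}
Taking the infimum of \eqref{eq:fixed} over $\rho\in\mathcal V_{\overline V}$ gives the equalities. The set $\mathcal V_{\overline V}$ is nonempty and sequentially weak-$\star$ compact. By Proposition~\ref{prop:lsc}, $\mathcal J$ has a minimizer $\rho^\star$ on it. Proposition~\ref{prop:fixed} at $\rho^\star$ supplies an optimal stress and a field $\bL^\star\in\mathcal L(\rho^\star)\subset\mathcal A^{(2)}(\rho^\star)$ with $c(\bL^\star)=\mathcal J(\rho^\star)$.
\end{proof}

\begin{rmrk}[Isotropic form of the problem]
By \eqref{eq:maxmin}, $\mathcal A^{(2)}(\rho)$ consists of the tensors with $\Emin\preceq\bE\preceq\bT_{\rho,\lambda}$ for all $\lambda$. The single value $\lambda=1$ gives the Voigt bound $\bT_{\rho,1}=(1-\rho)\Emin+\rho\Emax$. Also, $c(\bT_{\rho,\lambda})\le\mathcal J(\rho)$ for every measurable field $\lambda$. The common value in Theorem~\ref{th:tight} therefore equals
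\[
\min_{\rho\in\mathcal V_{\overline V}}\ \max_{\lambda:\Omega\to[0,\infty]}\ c(\bT_{\rho,\lambda}),
\]
a problem that involves isotropic materials only.
\end{rmrk}

\section{Conclusions}\label{sec:conclusions}

For one loadcase in plane stress with well-ordered isotropic phases, the tightness theorem follows from the matrix inequality \eqref{eq:key}, its equality cases, and the translation identity \eqref{eq:translation}. The laminates provide the optimal design. The isotropic tensors show that this design is in equilibrium and that an optimal density exists.

As in \cite{TSM}, the theorem concerns homogenized effective tensors in the continuum problem. It makes no assertion about finite-scale geometries or fixed meshes. Our argument uses the single load through the contact at one strain, and it uses the planar setting through \eqref{eq:key} and the determinant. We make no claim for several loadcases or for three dimensions.

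\appendix

\section{The Lamination Formula}\label{app:laminates}

We recall the computation of Francfort and Murat \cite{FM} that identifies \eqref{eq:L} as a laminate. For $\rho=1$ we have $\bL=\Emax$, so assume $\rho<1$.

Layer a material $0\prec\bC\prec\Emax$ with a fraction $\theta<1$ of $\Emax$, with normal $\bm e$. Let $\strain_C$ and $\strain_+$ be the constant strains in the layers, and put $\bm\xi:=\strain_C-\strain_+$ and $\bm\eta:=(\Emax-\bC)\strain_C$. Continuity of displacement and traction means that $\bm\xi=\bm a\otimes\bm e+\bm e\otimes\bm a$ for some vector $\bm a$, and that $(\Emax\bm\xi)\bm e=\bm\eta\bm e$. For $\bm e=\bm e_1$ this gives
\[
\xi_{22}=0,\qquad \xi_{11}=\eta_{11}/M,\qquad 2\xi_{12}=\eta_{12}/\mu^+,
\]
and for $\bm e=\bm e_2$ the indices are exchanged. In the coordinates \eqref{eq:coords}, we thus have $\bm\xi=\bG(\bm e)\bm\eta$, where $\bG(\bm e_1)=\bG_{-1}$ and $\bG(\bm e_2)=\bG_1$ are given by the formula in \eqref{eq:N}.

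The mean strain is $\overline{\strain}=\strain_C-\theta\bm\xi$, and the mean stress is $\Emax\overline{\strain}-(1-\theta)\bm\eta$. The effective tensor $\bC^*$ therefore satisfies
\[
(1-\theta)(\Emax-\bC^*)^{-1}=(\Emax-\bC)^{-1}-\theta\,\bG(\bm e).
\]
By \eqref{eq:Gbound}, the right-hand side is at least $(1-\theta)(\Emax-\bC)^{-1}$. Hence $\bC\preceq\bC^*\prec\Emax$, and the step can be repeated.

Start from $\bC=\Emin$. Laminate first with normal $\bm e_1$ and $\theta_1=\rho(1-m)/2$, and then with normal $\bm e_2$ and $\theta_2$ defined by $(1-\theta_1)\theta_2=\rho(1+m)/2$. The weak phase occupies the fraction $(1-\theta_1)(1-\theta_2)=1-\rho$, and the resulting tensor $\bL$ satisfies
\[
(1-\rho)(\Emax-\bL)^{-1}=\Delta\bE^{-1}-\rho\Bigl(\frac{1-m}2\,\bG_{-1}+\frac{1+m}2\,\bG_1\Bigr)=\Delta\bE^{-1}-\rho\,\bG_m .
\]
This is \eqref{eq:L}.

\section{Weak Continuity of the Stress Determinant}\label{app:det}

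To prove \eqref{eq:det}, put $\bm\delta_k:=\stress_k-\stress$. These fields are divergence-free in $\Omega$ and tend weakly to zero in $L^2$. Since $\Det$ is a quadratic form, the cross terms tend to zero, and it suffices to show that $\int_\Omega\psi\Det(\bm\delta_k)\dx\to0$. By a partition of unity, assume that $\psi$ is supported in an open disc $B\subset\Omega$.

On $B$, the first row of $\bm\delta_k$ equals $(\partial_2g_k,-\partial_1g_k)$ for some $g_k\in H^1(B)$ with zero mean. By Poincar\'e's inequality and Rellich's theorem, $g_k\to0$ in $L^2(B)$. The second row $\bm b_k$ is divergence-free and bounded in $L^2$, and $\Det(\bm\delta_k)=\nabla g_k\cdot\bm b_k$. Therefore
\[
\int_B\psi\Det(\bm\delta_k)\dx=-\int_Bg_k\,\nabla\psi\cdot\bm b_k\dx\to0 .
\]

\end{document}
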